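\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rad}{\operatorname{rad}}

\title{Optimal Chasing of Well-Conditioned Convex Functions under Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp dimension-free guarantees for chasing convex functions of condition number $\kappa$ require the movement cost to be Euclidean. For general norms, and already for the $\ell_1$ switching cost, the best known competitive ratio is $O(\kappa)$. We develop a deterministic algorithm that takes normalized steps toward the endpoint of a regularized offline path, and we analyze it through optimal function values instead of the distance to a comparator. It is $O(\sqrt{\kappa})$-competitive in every norm, which cannot be improved. Moreover, we determine the optimal ratio for every $\ell_p$ norm up to universal constants. It is $\kappa^{(p-1)/(2p-1)}$ for $2\le p\le\infty$ and $(\kappa\min\{1/(p-1),\ln 3\kappa\})^{1/3}$ for $1\le p\le 2$, with lower bounds that hold for randomized algorithms. Finally, we show that the memoryless rules used in Euclidean space cannot reach these bounds. In $\ell_1$, where the optimal ratio is $\Theta((\kappa\log\kappa)^{1/3})$, every memoryless algorithm that respects the symmetries of the norm has ratio $\Omega(\kappa/\log\kappa)$.
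\end{abstract}

\section{Introduction}
Convex function chasing, also called smoothed online convex optimization, models sequential decisions that are costly to change. In each round a player sees a convex function and selects a point. It pays the function value (the hitting cost) plus the distance from its previous point (the movement cost). Its total cost is compared with that of the best sequence of points in hindsight. The problem goes back to \cite{fl93} and has been applied to data center management \cite{lwat13} and to online regression and control \cite{glsw19}.

For general convex functions, the competitive ratio must grow with the dimension \cite{fl93,christianson26}. This growth disappears when each function is smooth and strongly convex with condition number at most $\kappa$ \cite{agg20}, and three algorithms are known for that class. The first moves toward the minimizer of the current function and is $O(\kappa)$-competitive \cite{bgk15,agg20}. The second, online balanced descent, projects onto a sublevel set and is $O(\sqrt\kappa)$-competitive \cite{cgw18,agg20}. The third is the recent method of \cite{he26}, whose ratio $O(\kappa^{1/3})$ matches the lower bound of \cite{agg20}.

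However, the last two guarantees are for Euclidean movement only. Many switching costs are not Euclidean. For example, the cost of turning servers on and off at several sites is a sum over the sites, which is an $\ell_1$ norm. For general norms, the best dimension-free bound we know of is still the $O(\kappa)$ bound of \cite[Appendix C]{agg20}. Approximating the norm by a Euclidean one does not help. A distortion $D$ turns the result of \cite{he26} into $O(D(D^2\kappa)^{1/3})$, and in $\ell_p$ with $p\ne2$ the distortion can be of order $\sqrt\kappa$. Our goal is therefore to find the \textit{optimal} competitive ratio under \textit{non-Euclidean} movement costs.

A related idea appears in bilevel optimization. Zhang, Zhang, Liang and Gao \cite{zhang25} track a moving lower-level solution with normalized steps, for which the usual recursion on the distance to that solution fails. They follow a gap in function values instead. Since the steps are normalized, the drift of the target enters linearly, and a condition on the speeds lets it consume at most half of the progress. Chasing in a general norm meets a similar obstacle, because balanced descent is analyzed through the distance to the comparator and the law of cosines. A function-value approach to chasing raises three challenges.
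\begin{enumerate}
\item \textbf{The target is not determined by the current function.} A natural target is the endpoint of the best path so far, but each new function can revise that whole path.
\item \textbf{The comparator has no speed limit.} A regularizer is needed to exploit the geometry of the norm, and the motion of the comparator must not destroy the progress that this regularizer records.
\item \textbf{There is no fixed length scale.} Only the condition number is bounded, so the curvature can change arbitrarily between rounds. The scale must be chosen online without losing a logarithmic factor.
\end{enumerate}

We address them with a leader and a follower. The leader minimizes the offline cost plus a regularizer whose slope is at most half the price of movement. The follower takes normalized steps toward the leader. The optimal value of the leader's problem is then monotone within each phase, and its increments pay for all large displacements. As a result, \textbf{we improve the ratio for arbitrary norms from $O(\kappa)$ to the optimal $\Theta(\sqrt\kappa)$, and we obtain matching upper and lower bounds for every $\ell_p$ norm}. The case $p=2$ is due to \cite{agg20,he26}, and we believe that all other cases are new. We also prove that \textbf{invariant memoryless algorithms cannot improve on $O(\kappa)$ in $\ell_1$ by more than a logarithm}, which explains why a different kind of algorithm is needed.

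\section{Related Work}
\subsection{Convex Body and Function Chasing}
The algorithms of \cite{aggt20,sellke20} apply the Steiner point to the work function and are $O(d)$-competitive in dimension $d$. The bound of \cite{sellke20} holds in every norm, and \cite{christianson26} gives a linear lower bound in every norm. Our leader is also built from the offline problem, but its stability comes from curvature. For nested bodies, \cite{bklls20} uses a strongly convex regularizer adapted to the norm and obtains nearly optimal dimension-dependent ratios in $\ell_p$. Further movement bounds for nested bodies in $\ell_p$ geometries appear in \cite{mg26}. Dimension-free ratios are also known for polyhedral costs \cite{cgw18} and for squared Euclidean movement \cite{glsw19,he26}.

The works closest to ours are \cite{agg20,he26}. We use the model of \cite{agg20}, and our lower bound for $p\ge2$ is their hypercube construction with different parameters. For $p<2$, we start from the Hadamard construction of \cite{bklls20} and add a product distribution and an entropy argument, which give the sharp dependence on $p$ and the logarithm at $p=1$. Our memoryless lower bound is in the spirit of the separation between Perceptron and Winnow \cite{kwa97}.

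\subsection{Tracking a Moving Minimizer through Function Values}
The analysis in \cite{zhang25} concerns decentralized stochastic bilevel optimization under heavy-tailed noise. Ours resembles it in using a function-value potential and letting half of the progress absorb the drift. We do not use its lemmas, since our problem has no gradient noise and our target is adversarial. In online learning, telescoping the optimal values of successive leaders and following a leader lazily are classical ideas \cite{kv05}. More recently, \cite{sc26} uses regularized cumulative minima to control the distance between minimizers over nested feasible sets. Those leaders are single points, as is appropriate for regret. A competitive ratio involves a moving comparator, so our leader is a path.

\section{Problem Setup}
\subsection{Problem Definition}
Fix a norm $\|\cdot\|$ on $\R^d$, a closed convex set $\X\subseteq\R^d$, and a starting point $x_0\in\X$. In round $t=1,\dots,T$, the player sees $f_t$ and then selects $x_t\in\X$. A \emph{path} of length $t$ is a sequence $Y=(Y_1,\dots,Y_t)\in\X^t$, with the convention $Y_0=x_0$. Its cost and the offline optimum are
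\begin{align}\label{eq:cost}
J_t(Y)=\sum_{i=1}^t\big(f_i(Y_i)+\|Y_i-Y_{i-1}\|\big)\ ,\qquad W_t=\min_{Y\in\X^t}J_t(Y)\ ,\qquad W_0=0\ .
\end{align}
An algorithm is \emph{$C$-competitive} if $J_T(x_1,\dots,x_T)\le C\,W_T$ for every $T$ and every admissible sequence of functions. For a randomized algorithm, the sequence is fixed in advance and the cost is taken in expectation. For a family of norms, the \emph{optimal ratio} is the supremum of the best achievable $C$ over all dimensions, all norms in the family, and all $\X$ and $x_0$.

\subsection{Assumptions}
For a differentiable $f$, write $\B_f(x,v)=f(x+v)-f(x)-\langle\nabla f(x),v\rangle$. The admissible functions are those of \cite{agg20}.

\begin{assumption}\label{as:cost}
(\textbf{Well-conditioned costs}) Each $f_t:\R^d\to[0,\infty)$ is differentiable and is revealed together with a number $\alpha_t>0$ such that, for all $x,v\in\R^d$,
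\begin{align}
\frac{\alpha_t}{2}\|v\|^2\le\B_{f_t}(x,v)\le\frac{\kappa\alpha_t}{2}\|v\|^2\ .
\end{align}
The bound $\kappa\ge1$ is known to the player.
\end{assumption}
The numbers $\alpha_t$ are arbitrary, and the minimizer of $f_t$ may lie outside $\X$. The next assumption records how curved the norm is.

\begin{assumption}\label{as:norm}
(\textbf{$(q,K)$-convex norm}) Either $(q,K)=(\infty,1)$, or $2\le q<\infty$, $K\ge1$, and there is a norm $|\cdot|\le\|\cdot\|$ such that, for all $u,v\in\R^d$,
\begin{align}\label{eq:uc}
\Big|\frac{u+v}{2}\Big|^q+\Big\|\frac{u-v}{2K}\Big\|^q\le\frac{|u|^q+|v|^q}{2}\ .
\end{align}
\end{assumption}
In particular, \textit{every norm satisfies Assumption~\ref{as:norm} with $(q,K)=(\infty,1)$}.

\textbf{Notations.} Exponents at $q=\infty$ or $p=\infty$ are understood as limits. We write $(s)_+=\max\{s,0\}$, and for $1\le p\le2$ we set $\Gamma=\min\{1/(p-1),\ln3\kappa\}\ge1$. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

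\section{Normalized Follow-the-Regularized-Path Algorithm}
\subsection{Algorithm Design}
Our method, normalized follow-the-regularized-path (N-FTRP), is given in Algorithm~\ref{alg}. It has one parameter $N\ge1$, from which we set
\begin{align}\label{eq:param}
\theta=12KN^{-1/q}\ ,\qquad\rho=N\theta\ ,\qquad\gamma=\frac{4}{\rho\theta}\ .
\end{align}
Note that $\rho\ge\max\{\theta,12\}$.

The rounds are divided into phases, and each phase has a radius. To select it, we use the nondecreasing sequence $W_t$ as a clock and look back until enough curvature has accumulated. With the convention $\alpha_0=+\infty$, define for $W_t>0$
\begin{align}\label{eq:rad}
I_t(s)=\{0\le i\le t: W_t-W_i\le s\}\ ,\qquad
\rad(t)=\min\Big\{s>0: s\sum_{i\in I_t(s)}\alpha_i\ge\gamma\Big\}\ .
\end{align}
A phase that opens in round $\tau$ has radius $R=\rad(\tau)$ and window $I=I_\tau(R)$. It splits the endpoint of any path $Y$ of length $t\ge\tau$ into an \emph{anchor} $a(Y)$ and an \emph{offset} $b_t(Y)$:
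\begin{align}\label{eq:anchor}
a(Y)=\begin{cases}x_0&\text{if }0\in I\ ,\\ \sum_{i\in I}\alpha_iY_i\big/\sum_{i\in I}\alpha_i&\text{otherwise}\ ,\end{cases}
\qquad b_t(Y)=Y_t-a(Y)\ .
\end{align}
The past functions already stabilize the anchor, so we regularize only the offset. If $q=\infty$, let $\psi=0$. Otherwise, let
\begin{align}\label{eq:psi}
\psi(v)=\frac12\int_0^{|v|}\min\Big\{1,\Big(\frac{s}{3R}\Big)^{q-1}\Big\}\,ds\ .
\end{align}
In each round $t$ of the phase, the leader solves
\begin{align}\label{eq:leader}
U_t=\min_{Y\in\X^t}H_t(Y)\ ,\qquad H_t(Y)=J_t(Y)+\psi(b_t(Y))\ .
\end{align}
Both $J_t$ and $H_t$ are continuous and strongly convex, so they have unique minimizers. Finally, the follower moves along the unit direction to the leader's endpoint until it is within distance $12\theta R$. The point $x_t$ lies on a segment between two points of $\X$, so it is feasible.

\begin{algorithm}[h]
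\caption{N-FTRP}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N\ge1$. As long as $W_t=0$, play $x_t=x_0$.
\FOR{each round $t$ with $W_t>0$}
\STATE Phase test: if no phase is open, or $W_t-W_\tau>R/2$, or $\sum_{i=\tau}^t\alpha_i>2\gamma/R$, open a new phase with $\tau=t$, $R=\rad(t)$ and $I=I_t(R)$.
\STATE Leader: let $Y^t$ be the minimizer in Eq.~(\ref{eq:leader}), and set $m_t=Y^t_t$.
\STATE Follower (with $x_t=x_{t-1}$ if $m_t=x_{t-1}$):\\
$\displaystyle x_t=x_{t-1}+\big(\|m_t-x_{t-1}\|-12\theta R\big)_+\,\frac{m_t-x_{t-1}}{\|m_t-x_{t-1}\|}$ .
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Competitive Ratio}
Our first theorem bounds the two costs of Algorithm~\ref{alg} separately. We have not optimized the constants.

\begin{theorem}\label{thm:upper}
Given Assumptions~\ref{as:cost}--\ref{as:norm}, for every $N\ge1$, Algorithm~\ref{alg} satisfies
\begin{align}
\sum_{t=1}^T\|x_t-x_{t-1}\|\le960\,KN^{1-1/q}\,W_T\ ,\qquad
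\sum_{t=1}^Tf_t(x_t)\le\Big(12+\frac{4608\,\kappa}{N}\Big)W_T\ .
\end{align}
If $K\le\kappa$, then setting $N=(\kappa/K)^{\frac{q}{2q-1}}$ gives the competitive ratio $5580\,K^{\frac{q}{2q-1}}\kappa^{\frac{q-1}{2q-1}}$. In particular, the ratio $5580\sqrt\kappa$ is achievable in every norm.
\end{theorem}

The second theorem shows that these ratios are the right ones.

\begin{theorem}\label{thm:tight}
Given Assumption~\ref{as:cost}, the optimal ratio of both deterministic and randomized algorithms is
\begin{enumerate}
\item[(i)] $\Theta(\sqrt\kappa)$ for the family of all norms;
\item[(ii)] $\Theta\big(\kappa^{\frac{p-1}{2p-1}}\big)$ for the $\ell_p$ norm, $2\le p\le\infty$;
\item[(iii)] $\Theta\big((\kappa\Gamma)^{1/3}\big)$ for the $\ell_p$ norm, $1\le p\le2$;
\item[(iv)] $\Theta\big(\min\{(D^2\kappa)^{1/3},\sqrt\kappa\}\big)$ for the family of norms with $|\cdot|\le\|\cdot\|\le D|\cdot|$ for some Euclidean norm $|\cdot|$, where $D\ge1$.
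\end{enumerate}
The upper bounds are attained by Algorithm~\ref{alg}, and the lower bounds hold with $\X=\R^d$.
\end{theorem}

For the third theorem, let $\X=\R^d$. A deterministic algorithm is \emph{memoryless} if $x_t=A(x_{t-1},f_t)$ for a fixed map $A$. It is \emph{invariant} if $A(Sx,f\circ S^{-1})=SA(x,f)$ for every affine isometry $S$ of the norm.

\begin{theorem}\label{thm:memory}
Given Assumption~\ref{as:cost} with $\kappa\ge8$, every invariant memoryless algorithm for the $\ell_1$ norm in dimension $\lfloor\kappa/4\rfloor$ has competitive ratio at least $\kappa/(332\ln3\kappa)$.
\end{theorem}

These theorems have the following consequences.
\begin{enumerate}
\item The optimal exponent of $\kappa$ is $1/3$ on the whole range $1\le p\le2$, and it then increases to $1/2$ at $p=\infty$. At $p=1$, an additional factor $(\log\kappa)^{1/3}$ is necessary and sufficient.
\item The parameter $N$ trades movement for hitting cost. In any norm, $N=1$ gives movement $O(W_T)$, while $N=\kappa$ gives hitting cost $O(W_T)$.
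\item The linear isometries of $\ell_1$ are the signed permutations, which are also Euclidean isometries. Hence Theorem~\ref{thm:memory} covers moving toward the minimizer, online balanced descent with Euclidean projections, and compositions of these steps. Up to logarithms, their ratio is at least the cube of the optimal one.
\end{enumerate}

\subsection{Proof Sketch}
The proof of Theorem~\ref{thm:upper} never estimates the distance from the player to the offline optimum. It rests on two facts: 1) \textbf{the increase of $U_t$ pays for every large displacement of the leader within a phase}, and 2) \textbf{the radii of all phases sum to at most $4W_T$}. Appendix~\ref{app:sketch} explains these steps informally, and Appendix~\ref{app:main} contains the complete proofs.

\section{Conclusion}
The optimal dimension-free ratio for chasing well-conditioned functions was known for Euclidean movement. We determined it for the family of all norms, for every $\ell_p$ norm, and for every level of Euclidean distortion. One algorithm attains all of these bounds, by tracking a regularized offline path with a function-value potential. It solves two convex programs over the entire history in each round. Theorem~\ref{thm:memory} shows that invariant algorithms need some memory, and we leave open how much is enough.

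\appendix

\section{Proof Sketch}\label{app:sketch}
This section gives intuition only, and the proofs do not depend on it.

\subsection{Solution for the First Two Challenges}
\textbf{First Step.} Take rounds $t<t'$ of one phase. The displacement $m_{t'}-m_t$ has three parts: the motion of the later path after time $t$, the change of the anchor, and the change of the offset at time $t$. The first part costs its length in $J_{t'}$, and it can lower the regularizer by only half of that length. This cap on the slope plays the role of the speed condition in \cite{zhang25}.

\textbf{Second Step.} The other two parts compare two paths of length $t$, one of which is optimal. Strong convexity of the past functions charges the change of the anchor to $U_{t'}-U_t$, and uniform convexity of $\psi$ does the same for the offset. These charges are superlinear, so they say little about small displacements. The follower's tolerance lets us ignore displacements below order $\theta R$. Above that scale, each unit of distance raises $U_t$ by $\Omega(1/\rho)$.

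\subsection{Solution for the Third Challenge}
A phase ends either because $W_t$ has grown by $R/2$, which pays for the phase, or because much curvature has arrived, which halves the next radius. Hence the radii sum to $O(W_T)$. Since $U_t$ rises by $O(R)$ in a phase, the movement in the phase is $O(\rho R)$. The tolerance adds a hitting cost of order $\kappa(\gamma/R)(\theta R)^2=O(\kappa R/N)$. Balancing $\rho$ against $\kappa/N$ gives the exponents.

\section{Main Proof}\label{app:main}
The proofs are arranged in the following order:
\begin{enumerate}
\item \textbf{Appendix~\ref{app:support}: Supporting Terminologies and Lemmas}
\item \textbf{Appendix~\ref{app:radii}: Bounding Phase Radii}
\item \textbf{Appendix~\ref{app:leader}: Characterizing the Leader through Function Values}
\item \textbf{Appendix~\ref{app:upper}: Proof of Theorem~\ref{thm:upper}}
\item \textbf{Appendix~\ref{app:hard}: Constructing Hard Instances}
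\item \textbf{Appendices~\ref{app:tight} and~\ref{app:memory}: Proofs of Theorems~\ref{thm:tight} and~\ref{thm:memory}}
\end{enumerate}

\subsection{Supporting Terminologies and Lemmas}\label{app:support}
If $W_t=0$, the constant path at $x_0$ has zero cost, and so does Algorithm~\ref{alg} up to round $t$. We may thus assume $W_T>0$. Let the phases open in rounds $\tau_1<\dots<\tau_L$ with radii $R_1,\dots,R_L$, and put $\Delta_j=W_{\tau_{j+1}}-W_{\tau_j}$ for $j<L$. When one phase is fixed, $\tau,R,I,a,b_t,\psi$ refer to that phase. Assumptions~\ref{as:cost}--\ref{as:norm} are in force through Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:classical}
\cite{clarkson36,bcl94} For $u,v\in\R^d$, $2\le p<\infty$ and $1<r\le2$,
\begin{align}
\Big\|\frac{u+v}2\Big\|_p^p+\Big\|\frac{u-v}2\Big\|_p^p&\le\frac{\|u\|_p^p+\|v\|_p^p}2\ ,\label{eq:clarkson}\\
\Big\|\frac{u+v}2\Big\|_r^2+(r-1)\Big\|\frac{u-v}2\Big\|_r^2&\le\frac{\|u\|_r^2+\|v\|_r^2}2\ .\label{eq:bcl}
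\end{align}
\end{lemma}

\begin{lemma}\label{lem:smooth}
For all $m,v\in\R^d$, we have $f_t(m+v)\le2f_t(m)+\kappa\alpha_t\|v\|^2$.
\end{lemma}
\begin{proof}
We have $f_t(m+v)+f_t(m-v)-2f_t(m)=\B_{f_t}(m,v)+\B_{f_t}(m,-v)\le\kappa\alpha_t\|v\|^2$, and $f_t(m-v)\ge0$.
\end{proof}

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex, nonnegative, $\frac12$-Lipschitz in $\|\cdot\|$, and $\psi(0)=0$. If $\|u\|,\|v\|\le3R$ and $\|u-v\|\ge\theta R$, then
\begin{align}
\psi(u)+\psi(v)-2\psi\Big(\frac{u+v}2\Big)\ge\frac{\|u-v\|}{\rho}\ .
\end{align}
\end{lemma}
\begin{proof}
If $q=\infty$, then $\psi=0$ and $\theta R=12R>6R$, so no such pair $u,v$ exists. Let $q<\infty$. The first claims hold because the integrand in Eq.~(\ref{eq:psi}) is nondecreasing with values in $[0,1]$, and $|\cdot|\le\|\cdot\|$. For $\|w\|\le3R$, we have $\psi(w)=\frac{3R}{2q}(|w|/3R)^q$. Therefore,
\begin{align}
\psi(u)+\psi(v)-2\psi\Big(\frac{u+v}2\Big)
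&\overset{(a)}{\ge}\frac{3R}{q}\Big(\frac{\|u-v\|}{6KR}\Big)^q
=\frac{\|u-v\|}{2qK}\Big(\frac{\|u-v\|}{6KR}\Big)^{q-1}\notag\\
&\overset{(b)}{\ge}\frac{2^{q-1}}{q}\cdot\frac{\|u-v\|}{2KN^{1-1/q}}
\overset{(c)}{\ge}\frac{\|u-v\|}{\rho}\ ,
\end{align}
where $(a)$ is Eq.~(\ref{eq:uc}), $(b)$ uses $\|u-v\|\ge12KN^{-1/q}R$, and $(c)$ uses $2^{q-1}\ge q$ and $\rho=12KN^{1-1/q}$.
\end{proof}

\subsection{Bounding Phase Radii}\label{app:radii}
\begin{lemma}\label{lem:phase}
If $W_t>0$, then $\rad(t)$ is well defined and $0<\rad(t)\le W_t$. Moreover, every round $t$ of a phase satisfies
\begin{align}
W_t-W_\tau\le\frac R2\ ,\qquad\sum_{i=\tau}^t\alpha_i\le\frac{2\gamma}{R}\ .
\end{align}
\end{lemma}
\begin{proof}
The function $s\mapsto s\sum_{i\in I_t(s)}\alpha_i$ is nondecreasing and right-continuous. It is at most $s\sum_{i=1}^t\alpha_i$ for $s<W_t$, and it is infinite for $s\ge W_t$. This proves the first claim. For $t>\tau$, the two inequalities hold because the phase test did not open a new phase. For $t=\tau$, the value $s=\gamma/\alpha_\tau$ satisfies the condition in Eq.~(\ref{eq:rad}), since $\tau\in I_\tau(s)$. Hence $\alpha_\tau\le\gamma/R$.
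\end{proof}

\begin{lemma}\label{lem:radii}
The radii satisfy $\sum_{j=1}^LR_j\le4W_T$.
\end{lemma}
\begin{proof}
We first show that, for $j<L$,
\begin{align}\label{eq:rec}
R_{j+1}\le\frac{R_j}{2}+2\Delta_j\ .
\end{align}
Since $I_{\tau_j}(R_j)\subseteq I_{\tau_{j+1}}(R_j+\Delta_j)$, Eq.~(\ref{eq:rad}) gives $R_{j+1}\le R_j+\Delta_j$. This implies Eq.~(\ref{eq:rec}) when $\Delta_j>R_j/2$.

When $\Delta_j\le R_j/2$, the new phase was opened because $\sum_{i=\tau_j}^{\tau_{j+1}}\alpha_i>2\gamma/R_j$. All indices of this sum belong to $I_{\tau_{j+1}}(R_j/2)$. Thus $R_{j+1}\le R_j/2$, and Eq.~(\ref{eq:rec}) holds again.

Summing Eq.~(\ref{eq:rec}) gives $\sum_jR_j\le2R_1+4\sum_{j<L}\Delta_j$. The claim follows from $R_1\le W_{\tau_1}$ and $W_{\tau_1}+\sum_{j<L}\Delta_j\le W_T$.
\end{proof}

\subsection{Characterizing the Leader through Function Values}\label{app:leader}
\begin{lemma}\label{lem:split}
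Fix a phase and any round $t\ge\tau$, possibly after the end of the phase. All paths $Y,Z$ of length $t$ satisfy
\begin{align}
\|b_t(Y)\|&\le J_t(Y)-W_\tau+R\ ,\label{eq:offset}\\
J_t(Y)+J_t(Z)-2J_t\Big(\frac{Y+Z}2\Big)&\ge\frac{\gamma}{4R}\|a(Y)-a(Z)\|^2\ .\label{eq:mid}
\end{align}
\end{lemma}
\begin{proof}
For $i\in I$, the first $i$ rounds of $Y$ cost at least $W_i\ge W_\tau-R$, and the remaining rounds cost at least $\|Y_t-Y_i\|$. Hence $\|Y_t-Y_i\|\le J_t(Y)-W_\tau+R$. Since $a(Y)$ is a convex combination of these points $Y_i$, Eq.~(\ref{eq:offset}) follows.

By Assumption~\ref{as:cost} and convexity of the norm, the left side of Eq.~(\ref{eq:mid}) is at least $\frac14\sum_{i=1}^t\alpha_i\|Y_i-Z_i\|^2$. If $0\in I$, the right side is zero. Otherwise, Jensen's inequality and Eq.~(\ref{eq:rad}) give
\begin{align*}
\sum_{i\in I}\alpha_i\|Y_i-Z_i\|^2\ge\Big(\sum_{i\in I}\alpha_i\Big)\|a(Y)-a(Z)\|^2\ge\frac\gamma R\|a(Y)-a(Z)\|^2\ ,
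\end{align*}
which proves Eq.~(\ref{eq:mid}).
\end{proof}

\begin{lemma}\label{lem:value}
Every round $t$ of a phase satisfies $W_\tau\le J_t(Y^t)\le U_t\le W_\tau+\frac54R$. Moreover, $U_\tau\le W_\tau+\frac12R$.
\end{lemma}
\begin{proof}
The first two inequalities follow from $W_\tau\le W_t$ and $\psi\ge0$. Now evaluate $H_t$ at the minimizer of $J_t$. By Lemma~\ref{lem:psi} and Eq.~(\ref{eq:offset}), we obtain $U_t\le W_t+\frac12(W_t-W_\tau+R)$. This gives the bound on $U_\tau$, and together with $W_t-W_\tau\le R/2$ it gives the bound on $U_t$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $t<t'$ be rounds of the same phase. Then $f_{t'}(m_{t'})\le U_{t'}-U_t$. If $\|m_{t'}-m_t\|\ge3\theta R$, then also
\begin{align}
\|m_{t'}-m_t\|\le3\rho\,(U_{t'}-U_t)\ .
\end{align}
\end{lemma}
\begin{proof}
Let $Z$ consist of the first $t$ points of $Y^{t'}$. Then $m_{t'}-m_t=\delta_1+\delta_2+\delta_3$, where
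\begin{align}
\delta_1=m_{t'}-Z_t\ ,\qquad\delta_2=a(Z)-a(Y^t)\ ,\qquad\delta_3=b_t(Z)-b_t(Y^t)\ .
\end{align}
Since $I\subseteq\{0,\dots,\tau\}$, the paths $Z$ and $Y^{t'}$ have the same anchor. Thus $b_{t'}(Y^{t'})=b_t(Z)+\delta_1$, and
\begin{align}\label{eq:drift}
U_{t'}&\overset{(a)}{\ge}J_t(Z)+\|\delta_1\|+f_{t'}(m_{t'})+\psi(b_t(Z)+\delta_1)\notag\\
&\overset{(b)}{\ge}H_t(Z)+\frac12\|\delta_1\|+f_{t'}(m_{t'})\ ,
\end{align}
where $(a)$ uses the triangle inequality and $f_i\ge0$, and $(b)$ uses that $\psi$ is $\frac12$-Lipschitz.

Next, let $G=\psi(b_t(Z))+\psi(b_t(Y^t))-2\psi\big(\frac12(b_t(Z)+b_t(Y^t))\big)\ge0$. The path $(Z+Y^t)/2$ is feasible and $b_t$ is affine. Therefore, Eq.~(\ref{eq:mid}) gives
\begin{align}\label{eq:opt}
2U_t\le2H_t\Big(\frac{Z+Y^t}2\Big)\le H_t(Z)+U_t-\frac{\gamma}{4R}\|\delta_2\|^2-G\ .
\end{align}
Eqs.~(\ref{eq:drift}) and~(\ref{eq:opt}) together yield
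\begin{align}\label{eq:key}
U_{t'}-U_t\ge f_{t'}(m_{t'})+\underbrace{\frac12\|\delta_1\|}_{T_1}+\underbrace{\frac{\gamma}{4R}\|\delta_2\|^2}_{T_2}+\underbrace{G}_{T_3}\ .
\end{align}
All four terms are nonnegative, which proves the first claim.

For the second claim, choose $i$ with $\|\delta_i\|\ge\frac13\|m_{t'}-m_t\|\ge\theta R$. It suffices to show that $T_i\ge\|\delta_i\|/\rho$. For $i=1$, this follows from $\rho\ge2$. For $i=2$, it follows from $\gamma\theta/4=1/\rho$. For $i=3$, Lemma~\ref{lem:value} shows that $J_t(Y^t)$ and $J_t(Z)\le J_{t'}(Y^{t'})$ are both at most $W_\tau+\frac54R$. By Eq.~(\ref{eq:offset}), both offsets have norm at most $\frac94R\le3R$, so Lemma~\ref{lem:psi} applies.
\end{proof}

\begin{lemma}\label{lem:across}
Let $t$ be a round of phase $j<L$, and put $E_j=\frac54R_j+\frac12R_{j+1}+\Delta_j$. Then
\begin{align}
\|m_{\tau_{j+1}}-m_t\|\le2\rho\,(R_j+E_j)\ .
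\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:value}, applied in phases $j$ and $j+1$, each of the paths $Y=Y^t$ and $Z=Y^{\tau_{j+1}}$ has total cost at most $W_{\tau_j}+E_j$. We split both endpoints using the anchor of phase $j$. By Eq.~(\ref{eq:offset}), both offsets have norm at most $R_j+E_j$.

For the anchors, apply Eq.~(\ref{eq:mid}) to the first $\tau_j$ points of $Y$ and $Z$. Their midpoint costs at least $W_{\tau_j}$, so
\begin{align}
\|a(Y)-a(Z)\|^2\le\frac{8R_jE_j}{\gamma}=2\rho\theta R_jE_j\le\rho^2(R_j+E_j)^2\ ,
\end{align}
where we used $\theta\le\rho$. The endpoints are thus at distance at most $(\rho+2)(R_j+E_j)\le2\rho(R_j+E_j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
We define checkpoints $c_t$ for the analysis. Before the first phase, let $c_t=x_0$. In a phase of radius $R$, reset $c_t=m_t$ if $t$ opens the phase or $\|m_t-c_{t-1}\|>3\theta R$. Otherwise, let $c_t=c_{t-1}$. Then $\|m_t-c_t\|\le3\theta R$ in every round of the phase.

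\textbf{Movement of the checkpoints.} By Lemmas~\ref{lem:phase} and~\ref{lem:value}, the first reset has length
\begin{align}
\|m_{\tau_1}-x_0\|\le J_{\tau_1}(Y^{\tau_1})\le W_{\tau_1}+\frac{R_1}{2}\le\frac32W_T\le\rho W_T\ .
\end{align}
For consecutive resets within phase $j$, Lemma~\ref{lem:key} applies and the values $U_t$ telescope. By Lemma~\ref{lem:value}, these resets have total length at most $3\rho\cdot\frac54R_j$. By Lemma~\ref{lem:radii}, the sum over all phases is at most $15\rho W_T$.

The reset that opens phase $j+1$ starts from a point $m_t$ of phase $j$. By Lemmas~\ref{lem:across} and~\ref{lem:radii}, all such resets have total length at most
\begin{align}
2\rho\sum_{j<L}(R_j+E_j)\le2\rho\Big(\frac{11}4\cdot4W_T+W_T\Big)=24\rho W_T\ .
\end{align}
Altogether, $\sum_t\|c_t-c_{t-1}\|\le40\rho W_T$.

\textbf{Movement of the follower.} Suppose that the follower moves in round $t$. Then $\ell=\|m_t-x_{t-1}\|>12\theta R\ge4\|m_t-c_t\|$, and $x_t=(1-\omega)x_{t-1}+\omega m_t$ with $\omega=\|x_t-x_{t-1}\|/\ell\in(0,1)$. Hence,
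\begin{align}
\|x_t-c_t\|&\overset{(a)}{\le}\|x_{t-1}-c_t\|-\omega\big(\|x_{t-1}-c_t\|-\|m_t-c_t\|\big)\notag\\
&\overset{(b)}{\le}\|x_{t-1}-c_t\|-\omega\big(\ell-2\|m_t-c_t\|\big)\notag\\
&\le\|x_{t-1}-c_{t-1}\|+\|c_t-c_{t-1}\|-\frac12\|x_t-x_{t-1}\|\ ,
\end{align}
where $(a)$ is convexity of the norm and $(b)$ is the triangle inequality. The resulting bound also holds when the follower does not move. Summing it and using $c_0=x_0$, we obtain
\begin{align}
\sum_{t=1}^T\|x_t-x_{t-1}\|\le80\rho W_T=960\,KN^{1-1/q}\,W_T\ .
\end{align}

\textbf{Hitting cost.} Consider a phase with rounds $\tau,\dots,\bar\tau$. In its first round, $f_\tau(m_\tau)\le J_\tau(Y^\tau)-W_{\tau-1}\le U_\tau-W_{\tau-1}$. In its later rounds, Lemma~\ref{lem:key} gives $f_t(m_t)\le U_t-U_{t-1}$. By Lemma~\ref{lem:value},
\begin{align}
\sum_{t=\tau}^{\bar\tau}f_t(m_t)\le U_{\bar\tau}-W_{\tau-1}\le W_\tau-W_{\tau-1}+\frac54R\ .
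\end{align}
In addition, $\|x_t-m_t\|\le12\theta R$ and $\gamma\theta^2=4/N$, so Lemma~\ref{lem:phase} gives
\begin{align}
\sum_{t=\tau}^{\bar\tau}\alpha_t\|x_t-m_t\|^2\le\frac{2\gamma}{R}\cdot144\,\theta^2R^2=\frac{1152\,R}{N}\ .
\end{align}
By Lemma~\ref{lem:radii}, these two bounds sum over the phases to at most $6W_T$ and $4608W_T/N$, respectively. Lemma~\ref{lem:smooth} then gives $\sum_tf_t(x_t)\le(12+4608\kappa/N)W_T$.

Finally, if $K\le\kappa$ and $N=(\kappa/K)^{\frac q{2q-1}}$, then $N\ge1$ and $KN^{1-1/q}=\kappa/N=K^{\frac q{2q-1}}\kappa^{\frac{q-1}{2q-1}}\ge1$. Adding the two costs gives the stated ratio.
\end{proof}

\subsection{Constructing Hard Instances}\label{app:hard}
Call $\Phi:\R^d\to[0,\infty)$ a \emph{base function} if it is differentiable and $\|v\|^2\le\B_\Phi(x,v)\le\frac\kappa2\|v\|^2$ for all $x,v$. If $g$ has dual norm at most one and $\xi\in\R$, then
\begin{align}\label{eq:request}
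F_{g,\xi}(x)=(\langle g,x\rangle-\xi)^2+\frac2\kappa\Phi(x)
\end{align}
satisfies $\frac2\kappa\|v\|^2\le\B_{F_{g,\xi}}(x,v)\le2\|v\|^2$. Thus it obeys Assumption~\ref{as:cost} with $\alpha_t=4/\kappa$.

\begin{lemma}\label{lem:lower}
Let $\X=\R^d$ and $x_0=0$. Let $\Phi$ be a base function, let $g_1,\dots,g_T$ have dual norm at most one, and let $y$ be a bounded random vector. Put $\xi_t=\langle g_t,y\rangle$, and suppose that
\begin{align}\label{eq:unpredictable}
\sum_{t=1}^T\E|\xi_t-\hat\xi_t|\ge T
\end{align}
whenever each $\hat\xi_t$ is a measurable function of $\xi_1,\dots,\xi_{t-1}$. Then every randomized algorithm has competitive ratio at least
\begin{align}
\frac{3T/4}{\E\big[\|y\|+\frac{2T}{\kappa}\Phi(y)\big]}\ .
\end{align}
\end{lemma}
\begin{proof}
Present $f_t=F_{g_t,\xi_t}$. The path that moves to $y$ and stays there costs $\|y\|+\frac{2T}\kappa\Phi(y)$. Since $s^2\ge|s|-\frac14$, the algorithm pays in round $t$ at least
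\begin{align}
|\langle g_t,x_t\rangle-\xi_t|-\frac14+|\langle g_t,x_t-x_{t-1}\rangle|\ge|\xi_t-\langle g_t,x_{t-1}\rangle|-\frac14\ .
\end{align}
Given the internal randomness of the algorithm, $x_{t-1}$ is a function of $\xi_1,\dots,\xi_{t-1}$. By Eq.~(\ref{eq:unpredictable}), its expected total cost is at least $3T/4$.
\end{proof}

The next two lemmas describe the geometry of $\ell_p$ for $p\le2$. The first is also used for the upper bound.

\begin{lemma}\label{lem:lp}
Let $1\le p\le2$ and $r=1+1/\Gamma\in[p,2]$. If some function satisfies Assumption~\ref{as:cost} for the $\ell_p$ norm on $\R^d$, then $d^{2/p-1}\le\kappa$. Whenever $d^{2/p-1}\le\kappa$, we have $\|v\|_r\le\|v\|_p\le e\|v\|_r$ for all $v\in\R^d$.
\end{lemma}
\begin{proof}
Let $f$ satisfy Assumption~\ref{as:cost} with parameter $\alpha$. Its gradient is Lipschitz, so by Rademacher's theorem it has a Jacobian $B$ at some point. This matrix satisfies $\alpha\|v\|_p^2\le v^\top Bv\le\kappa\alpha\|v\|_p^2$. Averaging the lower bound over $v\in\{\pm1\}^d$ and summing the upper bound over the coordinate vectors, we obtain $\alpha d^{2/p}\le\operatorname{tr}B\le\kappa\alpha d$.

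The second claim is trivial if $r=p$. Otherwise, $\Gamma=\ln3\kappa$, and $\|v\|_r\le\|v\|_p\le d^{1/p-1/r}\|v\|_r$. Because
\begin{align}
\Big(\frac2p-1\Big)\Big(1-\frac1r\Big)-\Big(\frac1p-\frac1r\Big)=\Big(1-\frac1p\Big)\Big(\frac2r-1\Big)\ge0\ ,
\end{align}
we have $d^{1/p-1/r}\le\kappa^{1-1/r}\le\kappa^{1/\Gamma}\le e$.
\end{proof}

\begin{lemma}\label{lem:base}
Let $1\le p\le2$ and $d\le\kappa/4$. The $\ell_p$ norm on $\R^d$ has a base function $\Phi$ that is invariant under signed permutations and satisfies $\Phi(x)\le15\,\Gamma\|x\|_p^2$.
\end{lemma}
\begin{proof}
With $r$ as in Lemma~\ref{lem:lp}, define
\begin{align}
\Phi_1=2e^2\Gamma\|\cdot\|_r^2\ ,\qquad\Phi_2=2d\|\cdot\|_2^2\ ,\qquad\Phi(x)=\min_{w}\{\Phi_1(w)+\Phi_2(x-w)\}\ .
\end{align}
The invariance is clear, and $0\le\Phi\le\Phi_1\le15\Gamma\|\cdot\|_p^2$. As a Moreau envelope, $\Phi$ is convex and differentiable, with $\B_\Phi(x,v)\le2d\|v\|_2^2\le\frac\kappa2\|v\|_p^2$.

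For the lower bound, note that $\Phi_i(u)+\Phi_i(v)-2\Phi_i(\frac{u+v}2)\ge\|u-v\|_p^2$ for $i=1,2$. For $i=1$, this follows from Eq.~(\ref{eq:bcl}) and Lemma~\ref{lem:lp}. For $i=2$, it follows from $\|\cdot\|_p^2\le d\|\cdot\|_2^2$. Let $u=u_1+u_2$ and $v=v_1+v_2$ be optimal decompositions in the definition of $\Phi$. Their average is a decomposition of $(u+v)/2$, so
\begin{align}
\Phi(u)+\Phi(v)-2\Phi\Big(\frac{u+v}2\Big)\ge\|u_1-v_1\|_p^2+\|u_2-v_2\|_p^2\ge\frac12\|u-v\|_p^2\ .
\end{align}
Equivalently, $\B_\Phi(x,v)\ge2\B_\Phi(x,v/2)+\frac12\|v\|_p^2$ for all $x,v$. Iterating this inequality and using $\B_\Phi\ge0$ gives $\B_\Phi(x,v)\ge\|v\|_p^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
\begin{proof}
\textbf{Upper bounds.} We apply Theorem~\ref{thm:upper}. For (i), and for (ii) with $p=\infty$, take $(q,K)=(\infty,1)$. For (ii) with $p<\infty$, Eq.~(\ref{eq:clarkson}) gives $(q,K)=(p,1)$. For (iii), Eq.~(\ref{eq:bcl}) and Lemma~\ref{lem:lp} give $(q,K)=(2,e\sqrt\Gamma)$ with $|\cdot|=\|\cdot\|_r$. For (iv), the parallelogram law gives $(q,K)=(2,D)$. In the last two cases, we use $(\infty,1)$ instead whenever $K>\kappa^{1/4}$. The ratio is then $O(\min\{(K^2\kappa)^{1/3},\sqrt\kappa\})$, as required.

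For the lower bounds, we may assume that $\kappa$ exceeds a universal constant, since every optimal ratio is at least one.

\textbf{Lower bounds in (i) and (ii).} Let $d=T=\lfloor\kappa^{p/(2p-1)}\rfloor\le\kappa/2$. Since $\|v\|_p^2\le\|v\|_2^2\le d\|v\|_p^2$, the function $\Phi=\|\cdot\|_2^2$ is a base function. Let $g_1,\dots,g_d$ be the coordinate vectors, and let $y$ be uniform on $\{\pm1\}^d$. The $\xi_t$ are independent signs, so Eq.~(\ref{eq:unpredictable}) holds. Moreover,
\begin{align}
\|y\|_p+\frac{2T}\kappa\Phi(y)=d^{1/p}+\frac{2d^2}\kappa\le3d^{1/p}\ .
\end{align}
Lemma~\ref{lem:lower} gives the ratio $\frac14d^{1-1/p}\ge\frac18\kappa^{(p-1)/(2p-1)}$. The case $p=\infty$ proves (i).

\textbf{Lower bound in (iv).} Let $k=\lfloor\min\{D^2,\sqrt\kappa\}\rfloor$, $n=\lfloor(\kappa/k^2)^{2/3}\rfloor\ge1$ and $d=T=nk$. Divide the coordinates into $k$ blocks of size $n$, and let $\|v\|$ be the largest Euclidean norm of a block. Then $\|v\|_2/\sqrt k\le\|v\|\le\|v\|_2$. Hence this norm belongs to the family, and $\|\cdot\|_2^2$ is a base function. With the same $g_t$ and $y$ as above, the denominator in Lemma~\ref{lem:lower} is $\sqrt n+2n^2k^2/\kappa\le3\sqrt n$. The ratio is at least $k\sqrt n/4=\Omega((k\kappa)^{1/3})$, which proves (iv).

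\textbf{Lower bound in (iii).} Let $k=\lceil\Gamma/4\rceil$, so that $k\le\Gamma\le4k$. For large $\kappa$ we have $k^2\le\kappa$, and we let $n$ be the largest power of two with $n\le(\kappa/k^2)^{2/3}$. Set $d=n2^k$ and $T=nk$. Since $2^k\le2(3\kappa)^{1/4}$, we have $d\le\kappa/4$ for large $\kappa$. Let $\Phi$ be given by Lemma~\ref{lem:base}.

Index the coordinates by $(l,\sigma)\in\{1,\dots,n\}\times\{\pm1\}^k$, and index the rounds by $(i,j)\in\{1,\dots,n\}\times\{1,\dots,k\}$ in any fixed order. Let $Q$ be an $n\times n$ Hadamard matrix, and let the variables $u_{lj}$ be independent and uniform on $[-1,1]$. Define
\begin{align}
g_{ij}(l,\sigma)=d^{\frac1p-1}Q_{il}\,\sigma_j\ ,\qquad
y(l,\sigma)=\frac{3\,d^{1-\frac1p}}{\sqrt n}\prod_{j=1}^k\frac{1+\sigma_ju_{lj}}2\ .
\end{align}
Each $g_{ij}$ has dual norm one. For each $l$, the product is a probability distribution on $\sigma$ under which $\sigma_j$ has mean $u_{lj}$. Therefore,
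\begin{align}
\xi_{ij}=\frac3{\sqrt n}\sum_{l=1}^nQ_{il}u_{lj}\ ,\qquad
\|y\|_p\le\frac{3\,d^{1-\frac1p}}{\sqrt n}\,n^{\frac1p}=3\sqrt n\,2^{k(1-\frac1p)}\le6\sqrt n\ ,
\end{align}
where the last step uses $k(1-1/p)\le\Gamma(p-1)\le1$.

We verify Eq.~(\ref{eq:unpredictable}) with the differential entropy $h$. The vector $\xi$ is an orthogonal image of the uniform distribution on $[-3,3]^T$, so $h(\xi)=T\ln6$. For any predictors with finite expected error,
\begin{align}
T\ln6&\overset{(a)}{=}\sum_{t=1}^Th(\xi_t-\hat\xi_t\mid\xi_1,\dots,\xi_{t-1})
\overset{(b)}{\le}\sum_{t=1}^T\ln\big(2e\,\E|\xi_t-\hat\xi_t|\big)\notag\\
&\overset{(c)}{\le}T\ln\Big(\frac{2e}T\sum_{t=1}^T\E|\xi_t-\hat\xi_t|\Big)\ .
\end{align}
Here $(a)$ is the chain rule together with translation invariance. Step $(b)$ holds because conditioning does not increase entropy and the Laplace law maximizes entropy for a given absolute moment \cite{ct06}. Step $(c)$ is Jensen's inequality. Since $6>2e$, Eq.~(\ref{eq:unpredictable}) follows.

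Finally, $\Gamma\le4k$ and $n^{3/2}k^2\le\kappa$ give
\begin{align}
\|y\|_p+\frac{2T}\kappa\Phi(y)\le6\sqrt n+\frac{2nk}\kappa\cdot15\Gamma\cdot36n\le4326\sqrt n\ .
\end{align}
By Lemma~\ref{lem:lower}, the ratio is $\Omega(k\sqrt n)=\Omega((k\kappa)^{1/3})=\Omega((\Gamma\kappa)^{1/3})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}
\begin{proof}
Here $p=1$, $\Gamma=\ln3\kappa$, and $d=\lfloor\kappa/4\rfloor\ge\max\{2,\kappa/8\}$. Take $\Phi$ from Lemma~\ref{lem:base}, and write $F_g=F_{g,1}$ for $g\in\{\pm1\}^d$, as in Eq.~(\ref{eq:request}).

Let $\mathbf1$ be the all-ones vector. The function $F_{\mathbf1}$ is invariant under permutations of the coordinates, so $A(0,F_{\mathbf1})=\lambda\mathbf1/d$ for some $\lambda\in\R$. Invariance under sign changes and translations then gives
\begin{align}
A\big(x,F_g(\cdot-x)\big)=x+\frac{\lambda g}{d}\qquad\text{for all }x\in\R^d\text{ and }g\in\{\pm1\}^d\ .
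\end{align}
Put $M=1+|\lambda|$. Each such round costs the algorithm at least $(\lambda-1)^2+|\lambda|\ge M^2/4$.

Present $f_t=F_{g_t}(\cdot-x_{t-1})$, where $g_t$ alternates between $g=\mathbf1$ and $g'=(1,-1,\dots,-1)$. The algorithm pays at least $M^2/2$ for each pair of rounds, while its net displacement over the pair has norm $2|\lambda|/d\le16M/\kappa$.

Let $w$ be supported on the first two coordinates, with $w_1+w_2=1$ and $w_1-w_2=1+\lambda\langle g',g\rangle/d$. Then
\begin{align}
\|w\|_1=\max\{|w_1+w_2|,|w_1-w_2|\}\le M\ ,\qquad
\langle g,w\rangle=\Big\langle g',w-\frac{\lambda g}d\Big\rangle=1\ .
\end{align}
In rounds $2i+1$ and $2i+2$, let the comparator play $x_{2i}+w$. The squared terms in Eq.~(\ref{eq:request}) vanish there, so its hitting cost for the pair is
\begin{align}
\frac2\kappa\Big(\Phi(w)+\Phi\Big(w-\frac{\lambda g}d\Big)\Big)\le\frac{30\,\Gamma}\kappa\big(M^2+4M^2\big)=\frac{150\,\Gamma M^2}\kappa\ .
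\end{align}
Over $n$ pairs, the comparator thus pays at most $M+166\,n\Gamma M^2/\kappa$, while the algorithm pays at least $nM^2/2$. Letting $n\to\infty$ gives the ratio $\kappa/(332\,\Gamma)$.
\end{proof}

\end{document}
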